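# A Break-Even Proof of the Regret Bound for Recalculation Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Austhof and Reyzin proved that an algorithm with per-round regret $O(1/t^\varepsilon)$ can be run for $T$ rounds with $n$ recalculations and cumulative regret $O\big(nT^{(1-\varepsilon)/(1-\varepsilon^{n+1})}\big)$. We derive this in a few lines from one rule: keep each solution until it has used up a fixed allowance. The proof does not design a grid of recalculation times or compute the regret between grid points. Letting the allowance double removes the factor $n$ and gives the optimal order for every $n$.

**Keywords:** Recalculation schedules · Cumulative regret · Break-even rules

## 1 Introduction

An online learner that must pay to replace its solution has to decide how long to keep an outdated one. This question arises for bandits with switching costs [2], for batched bandits [3,4,6,9], and in model retraining [8,10]. Austhof and Reyzin [1] isolated it in the following model.

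Points $x_1,\dots,x_T$ arrive one per round from a distribution $D$. A **recalculation** at round $t$ passes the first $t$ points to a black-box algorithm. The resulting solution is used from round $t+1$ on and has expected **per-round regret** $\mathcal R_t\in[0,1]$. The learner starts with an empty solution, for which $\mathcal R_0=1$. A schedule $C$ of recalculation rounds has **expected cumulative regret**

$$
\mathcal R^T=\sum_{i=1}^{T}\mathcal R_{\max\{t\in C\cup\{0\}\,:\,t<i\}}. \tag{1}
$$

(In [1] the maximum is printed outside $\mathcal R$, but the proofs there use the most recent solution, as (1) does.) The assumption $\mathcal R_t=O(1/t^\varepsilon)$ provides a constant $K\ge1$ with

$$
\mathcal R_t\le Kt^{-\varepsilon}\qquad\text{for all }t\ge1. \tag{2}
$$

We **charge** a solution built from $t\ge1$ points $t^{-\varepsilon}$ per round, and the empty solution $1$ per round. By (2), $\mathcal R^T$ is at most $K$ times the total charge. Given an **allowance** $a>0$, the **break-even rule** is:

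> Recalculate as soon as the current solution has been charged at least $a$ in total.

Such rules are familiar from rent-or-buy problems [5], and cumulative thresholds have been used to trigger retraining [8]. Our observation is that this rule proves the main theorem of [1] almost immediately. It limits the cost of every solution by definition, so we only have to count the solutions.

Throughout, $n$ and $T$ are positive integers and

$$
p_n=1+\varepsilon+\dots+\varepsilon^n .
$$

## 2 Warm up

The idea is visible with $\varepsilon=1/2$ and a single recalculation.

**Proposition 1.** *If $\mathcal R_t=O(1/\sqrt t)$, then one recalculation suffices for $\mathcal R^T=O(T^{2/3})$.*

*Proof.* Use the rule with $a=T^{2/3}$. The empty solution lasts at least $a$ rounds. Its successor is therefore charged at most $a^{-1/2}$ per round, and its allowance lasts at least $a^{3/2}=T$ rounds. So two solutions suffice, and each is charged less than $a+1$. □

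This is the usual explore-then-commit rate. The general proof continues the same count.

## 3 Fixed Number of Recalculations

The following is Theorem 1 of [1], with an explicit constant and with $\varepsilon=1$ included.

**Theorem 1.** *Suppose (2) holds with $0\le\varepsilon\le1$. Some schedule with at most $n$ recalculations, depending only on $n$, $T$ and $\varepsilon$, has*

$$
\mathcal R^T\le K(n+1)\big(T^{1/p_n}+1\big).
$$

*In particular, for $\varepsilon<1$,*

$$
\mathcal R^T\le 4Kn\,T^{\frac{1-\varepsilon}{1-\varepsilon^{n+1}}}.
$$

*Proof.* Run the break-even rule indefinitely with $a=T^{1/p_n}$, and let $t_1<t_2<\cdots$ be the rounds at which it recalculates. A solution charged $c$ per round lasts at least $a/c$ rounds, so $t_1\ge a$ and $t_{j+1}\ge a\,t_j^{\varepsilon}$. Thus

$$
t_1\ge a,\qquad t_2\ge a^{1+\varepsilon},\qquad\dots,\qquad t_{n+1}\ge a^{1+\varepsilon+\dots+\varepsilon^n}=T.
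$$

So the first $T$ rounds use at most $n$ recalculations and $n+1$ solutions. Each solution is charged less than $a+1$, because one round adds at most $1$. □

For $\varepsilon=1$ the bound is $O(nT^{1/(n+1)})$, which becomes $O(\log T)$ at $n=\lceil\ln T\rceil$.

Earlier proofs first fix the recalculation times and then estimate the regret. Austhof and Reyzin [1] take times $T^{c_j}$ with unknown exponents and equate the regrets of the $n+1$ phases. They solve this system by an induction on the ratios $c_j/c_{j+1}$ and recover $c_1$ from a telescoping product.

The shortest earlier argument we know uses the minimax grid of Perchet et al. [9], as streamlined by Gao et al. [3] for $\varepsilon=1/2$ and used by Jiang and Ma [4] for general exponents. One defines real numbers by $u_1=a$ and $u_{j+1}=au_j^\varepsilon$, or writes down their closed form, as Li and Scarlett [6] do for batch lengths. One checks that they reach $T$, rounds them to integers, and bounds the regret of each phase from the rounded values.

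Our proof keeps only the check that $T$ is reached. The recurrence in that check belongs to the work just cited, but here it follows from the rule and is needed only as an inequality. No grid has to be found, and the rounding and per-phase estimates are replaced by the fact that one round costs at most $1$. The grid argument is already short in this model, so the saving over it is smaller than the saving over [1].

## 4 Growing Number of Recalculations

The proof of the main theorem is complete. We now show that the same count sharpens it when $n$ grows with $T$. The factor $n$ comes from giving all solutions equal allowances, so we double the allowance at each recalculation. Letting the last phase dominate is also how Ma, Chen and Scarlett [7] remove a factor of $\log\log T$ for batched kernelized bandits.

**Theorem 2.** *Suppose (2) holds with $0<\varepsilon<1$. Some schedule with at most $n$ recalculations has $\mathcal R^T=O(T^{1/p_n})$, where the constant depends only on $K$ and $\varepsilon$.*

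*Proof.* Let $a=T^{1/p_n}$ and $d=\sum_{i\ge0}i\varepsilon^i<\infty$. Number the solutions $0,\dots,n$, and give solution $n-i$ the allowance $a_{n-i}=2^{d-i}a$. As before, $t_1\ge a_0$ and $t_{j+1}\ge a_jt_j^\varepsilon$. Hence

$$
t_{n+1}\ \ge\ \prod_{i=0}^{n}a_{n-i}^{\,\varepsilon^i}\ \ge\ 2^{dp_n-d}\,a^{p_n}\ \ge\ T,
$$

so $n$ recalculations suffice.

The allowances sum to less than $2^{d+1}a$. Each solution exceeds its allowance by less than its charge for one round. The solutions in use have distinct sample sizes below $T$, so the total excess is at most

$$
1+\sum_{t=1}^{T}t^{-\varepsilon}\le 1+\frac{T^{1-\varepsilon}}{1-\varepsilon}.
$$

This is $O(a)$, because $1-\varepsilon\le1/p_n$. □

Theorem 2 fails for $\varepsilon=1$. If $\mathcal R_t=1/t$, every schedule has regret at least $\ln T$, whereas $T^{1/p_n}\le e$ once $n\ge\ln T$.

Reversing the inequalities gives a matching lower bound. This is the standard argument for fixed grids [3,4,9], adapted to the present model.

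**Lemma 1.** *Let $0\le\varepsilon\le1$ and $0<k\le1$, and suppose $\mathcal R_t\ge kt^{-\varepsilon}$ for all $t\ge1$. Every schedule with at most $n$ recalculations has $\mathcal R^T\ge kT^{1/p_n}$.*

*Proof.* Let $t_1<\dots<t_m$ be the recalculations before round $T$, where $0\le m\le n$. Put $t_{m+1}=T$ and $b=\mathcal R^T/k\ge1$. The first $t_1$ rounds each have regret $1$, so $t_1\le b$. For $1\le j\le m$, each of the first $t_{j+1}$ rounds uses at most $t_j$ points and has regret at least $kt_j^{-\varepsilon}$. Hence $t_{j+1}\le b\,t_j^\varepsilon$, and iterating gives $T\le b^{p_m}\le b^{p_n}$. □

We can now say when a schedule attains $O(T^{1-\varepsilon})$, the rate obtained by recalculating in every round.

**Corollary 1.** *Fix $0<\varepsilon<1$ and $0<k\le1\le K$, and suppose $kt^{-\varepsilon}\le\mathcal R_t\le Kt^{-\varepsilon}$ for all $t\ge1$. A budget of $n=n(T)$ recalculations permits regret $O(T^{1-\varepsilon})$ if and only if*

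$$
n\ge\log_{1/\varepsilon}\ln T-O(1).
$$

*Proof.* By Theorem 2 and Lemma 1, the least regret is $\Theta(T^{1/p_n})$, uniformly in $n$. We have

$$
\frac1{p_n}-(1-\varepsilon)=\frac{\varepsilon^{n+1}}{p_n}
\qquad\text{and}\qquad
1\le p_n\le\frac1{1-\varepsilon}.
$$

So $T^{1/p_n}/T^{1-\varepsilon}$ is bounded exactly when $\varepsilon^n\ln T$ is bounded, which is the stated condition. □

Corollary 1 shows that Lemma 4 of [1], which rules out regret $O(T^{1-\varepsilon})$ with $O(\log\log T)$ recalculations, does not hold as stated. The last step of its proof needs $nT^{1-\varepsilon^n}=o(T)$, but $T^{1-\varepsilon^n}\ge T/e$ once $n\ge\log_{1/\varepsilon}\ln T$. The main theorem of [1] is unaffected.

We claim no priority for the sufficiency of $O(\log\log T)$ updates. Results of this kind are known for bandits [2,7,9]. Sima et al. [10] state one for retraining under power-law learning curves. We know their paper only from its abstract, so its proofs are not part of the comparison in Section 3.
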